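# A Short Proof of the Consensus Structure on $SO(3)$ for Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns attitude synchronization by feedback of relative rotations, expressed in any local representation of the form $g(\theta)u$. Thunberg, Goncalves and Hu showed that, within half the injectivity radius of the representation, the closed loop is a consensus protocol in the Rodrigues Parameters. We prove their theorem by using one classical formula twice and cancelling a common factor. The proof needs no dynamics on the quaternion sphere, no projection of geodesics and no convexity, and it gives the weights in closed form. We also give a complete proof of the convergence result that rests on the theorem. Suppose the rotations start in a closed ball of less than half the injectivity radius and each agent switches neighbors with a dwell time. Then uniform quasi-strong connectivity is equivalent to uniform asymptotic stability of the consensus set, and also to its exponential stability.

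## 1 Introduction

This work revisits continuous time consensus on $SO(3)$ for directed, switching interaction graphs. Each agent chooses its angular velocity as a weighted sum of local representations of the rotations that separate it from its neighbors. The main theorem of Thunberg, Goncalves and Hu [1, Theorem 16] applies when all rotations are within half the injectivity radius of the identity. It says that, whichever representation the controller uses, the Rodrigues Parameters of the agents obey a Euclidean consensus protocol with state-dependent weights.

For the proof, [1] refers to the thesis [2], which draws on the convexity theory of [3] and on work in rotation averaging, see [4]. We follow the accounts of this approach in [1] and [5, Section 3.2]; see also [6]. The rotations are lifted to the quaternion sphere, where each term of the control law points along a geodesic towards a neighbor. Convexity keeps these geodesics in one hemisphere, and the gnomonic projection turns them into line segments. The closed loop on the sphere is computed explicitly in [7]. The later method of [5] replaces the projection by a second lifting, which produces a consensus protocol in $\mathbb R^4$.

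Our proof omits the intermediate system on the sphere. The angular velocity of an agent is its relative rotation to its own immediate future, per unit time. Hence a single formula for relative rotations expresses both sides of the control law. The same invertible matrix appears on the two sides, and cancelling it gives the theorem. The formula and its differential version are textbook material [8], and the choice of coordinates is due to [1,2,6]. Our contribution is the cancellation.

In [1], convergence is deduced from the theorem through two Lyapunov-type propositions whose proofs are referred to [2]; see also [9]. Our weights are strictly positive even where agents coincide, so one linear lemma can replace both propositions. The lemma is a quantitative form of Moreau's theorem [10]. We prove it in full, using the counting argument of Charron-Bost, Függer and Nowak [11, Lemma 6]. Under the radius and dwell time assumptions of [1], this recovers Propositions 14 and 20 of that paper. It also gives an exponential rate for every representation and every uniformly quasi-strongly connected graph. In [1] that rate is proved for a restricted class of graphs, and is noted for general graphs in the case of the Axis-Angle Representation.

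Section 2 fixes the notation and Section 3 states the control problem. The theorem is proved in Section 4. Section 5, which is not needed for the theorem, treats convergence.

## 2 Preliminaries

### 2.1 Rotations and local representations

There are $n\ge2$ agents with rotations $R_i\in SO(3)$. For $p\in\mathbb R^3$, let $\widehat p$ be the skew symmetric matrix with $\widehat pv=p\times v$. Let $B_s(I)$ be the open Riemannian ball of radius $s$ around the identity. Each $R\in B_\pi(I)$ equals $\exp(\theta\widehat u)$, where $u$ is a unit vector and $\theta\in[0,\pi)$ is the distance from $I$ to $R$.

As in [1], a *local representation* is a diffeomorphism from $B_r(I)$, $0<r\le\pi$, onto an open ball in $\mathbb R^3$ (possibly of infinite radius), of the form
$$f(R)=g(\theta)u,$$
where $g$ is odd, analytic and strictly increasing. The number $r$ is the *injectivity radius*. Since $f$ is a diffeomorphism, $g'(0)>0$.

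The *Rodrigues Parameters* are the representation $\rho(R)=\tan(\theta/2)u$, defined on $B_\pi(I)$. Every local representation is a multiple of this one:
$$f(R)=\kappa(\theta)\rho(R),\qquad \kappa(\theta)=\frac{g(\theta)}{\tan(\theta/2)},\qquad\kappa(0)=2g'(0).\tag{1}$$
The function $\kappa$ is continuous and positive on $[0,r)$.

For agent $i$ we write $x_i=\theta_iu_i$ and $z_i=\rho(R_i)$. We let $\theta_{ij}$ be the distance between $R_i$ and $R_j$, which is the angle of $R_i^TR_j$, and put $y_{ij}=f(R_i^TR_j)$.

### 2.2 Relative rotations

If $z=\rho(R)$, $z'=\rho(R')$ and $1+z^Tz'\ne0$, then
$$\rho(R^TR')=\frac{(I-\widehat z)(z'-z)}{1+z^Tz'}.\tag{2}$$
This is Rodrigues' composition formula [8]. To verify it, recall that the quaternion $(\cos\frac\theta2,\sin\frac\theta2\,u)$ of $R$ is proportional to $(1,z)$. The quaternion of $R^TR'$ is therefore proportional to
$$(1,-z)(1,z')=(1+z^Tz',\;z'-z-z\times z').$$
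Dividing the vector part by the scalar part gives (2), because $\widehat zz=0$.

### 2.3 Connectivity

Agent $i$ has a set of neighbors $\mathcal N_i(t)\subset\{1,\dots,n\}$, $t\in\mathbb R$. This set is piecewise constant and right-continuous in $t$, with finitely many switches on each bounded interval. The graph $\mathcal G(t)$ has the edge $(i,j)$ when $j\in\mathcal N_i(t)$.

**Definition 1.** A *center* of a directed graph is a node that every other node can reach by a directed path. A graph with a center is *quasi-strongly connected*. The graph $\mathcal G(t)$ is *uniformly quasi-strongly connected* if, for some $T^\sigma>0$, its union over each interval $[t,t+T^\sigma)$ has a center.

The agents have *dwell time* $\tau_D>0$ if consecutive switches of each $\mathcal N_i$ are at least $\tau_D$ apart. Switches of different agents may be arbitrarily close. This is the standing assumption stated in words in [1, Section 2.5], where the supremum in the accompanying display should be an infimum.

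## 3 Consensus and the kinematic control law

Given constants $a_{ij}>0$, the system is
$$\dot R_i=R_i\widehat\omega_i,\qquad\omega_i=\sum_{j\in\mathcal N_i(t)}a_{ij}y_{ij}.\tag{3}$$
This is control law (12) of [1]. At switching times, derivatives are taken from the right.

The state is $x=(x_1,\dots,x_n)$. For $q>0$, let
$$\mathcal D_q=\{x:\|x_i\|\le q\text{ for all }i\},\qquad\mathcal A_q=\{x\in\mathcal D_q:x_1=\dots=x_n\},$$
and let $e(t)$ be the Euclidean distance from $x(t)$ to the consensus set $\mathcal A_q$.

**Definition 2.** The set $\mathcal D_q$ is *strongly forward invariant* if, for all switching neighbor sets and all initial times $t_0$, each initial state in $\mathcal D_q$ has a unique solution on $[t_0,\infty)$, and this solution stays in $\mathcal D_q$.

**Definition 3.** The set $\mathcal A_q$ is *globally uniformly asymptotically stable relative to* $\mathcal D_q$ if for each $\epsilon>0$ there are $\epsilon',\tau>0$ such that, for all $t_0$ and all $x(t_0)\in\mathcal D_q$,

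1. $e(t_0)\le\epsilon'$ implies $e(t)\le\epsilon$ for all $t\ge t_0$, and
2. $e(t)\le\epsilon$ for all $t\ge t_0+\tau$.

It is *globally exponentially stable relative to* $\mathcal D_q$ if there are $C,\lambda>0$ such that $e(t)\le C\exp(-\lambda(t-t_0))\,e(t_0)$ for all $t_0$, all $x(t_0)\in\mathcal D_q$ and all $t\ge t_0$.

## 4 Results for the structure of the closed loop

The following is Theorem 16 of [1], with the weights made explicit.

**Theorem 4.** *Suppose control law (3) is used and $\|x_i\|<r/2$ for all $i$. Then*
$$\dot z_i=\sum_{j\in\mathcal N_i(t)}a_{ij}h_{ij}(z_i,z_j)(z_j-z_i),\qquad i=1,\dots,n,\tag{4}$$
*where*
$$h_{ij}(z_i,z_j)=\frac{\kappa(\theta_{ij})}{2}\,\frac{1+\|z_i\|^2}{1+z_i^Tz_j}>0.\tag{5}$$

*Proof.* The triangle inequality gives $\theta_{ij}<r$, so $y_{ij}$ is defined and $\kappa(\theta_{ij})>0$. Also $\|z_i\|<\tan(r/4)\le1$ for all $i$, so $1+z_i^Tz_j>0$. Hence $h_{ij}>0$.

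Apply (2) to $R=R_i(t)$ and $R'=R_i(t+s)$. Since $R^TR'=\exp(s\widehat\omega_i)+o(s)$, the left-hand side is $s\omega_i/2+o(s)$. Dividing by $s$ and letting $s\downarrow0$ gives the first equation below. The second is (2) for $R=R_i$ and $R'=R_j$, combined with (1):
$$\omega_i=(I-\widehat z_i)\,\frac{2\dot z_i}{1+\|z_i\|^2},\qquad y_{ij}=(I-\widehat z_i)\,\frac{\kappa(\theta_{ij})(z_j-z_i)}{1+z_i^Tz_j}.$$
Insert these in $\omega_i=\sum_{j\in\mathcal N_i(t)}a_{ij}y_{ij}$ and cancel $I-\widehat z_i$, which is invertible because $\widehat z_i$ is skew symmetric. The result is (4). $\blacksquare$

**Remark 5.** The statement in [1] asserts $h_{ij}\ge0$, with strict inequality for $z_i\ne z_j$. By (5), the weights are continuous and are positive also for $z_i=z_j$. They therefore have positive lower and upper bounds on $\mathcal D_q$ for each $q<r/2$.

### 4.1 Illustrative example

Let the controller use the Rodrigues Parameters, so that $\kappa=1$ and $r=\pi$. Take two agents that are neighbors of each other, with $z_2=-z_1$ and $0<\|z_1\|\ne1$. The computation above still applies and gives
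$$h_{12}=\frac{1+\|z_1\|^2}{2(1-\|z_1\|^2)}=\frac1{2\cos\theta_1}.$$
The weight is negative for $\pi/2<\theta_1<\pi$. Thus, for this representation, the radius $r/2$ in Theorem 4 cannot be enlarged.

## 5 Results for convergence

**Proposition 6.** *Suppose $0<q<r/2$ and control law (3) is used. Then $\mathcal D_q$ is strongly forward invariant. If the agents have a dwell time $\tau_D>0$, the following are equivalent.*

*(a) $\mathcal G(t)$ is uniformly quasi-strongly connected.*

*(b) $\mathcal A_q$ is globally exponentially stable relative to $\mathcal D_q$.*

*(c) $\mathcal A_q$ is globally uniformly asymptotically stable relative to $\mathcal D_q$.*

*The same holds if distances are measured in the Riemannian metric.*

The invariance and the equivalence of (a) and (c) make up Proposition 14 of [1]. Besides Theorem 4, the proof uses one lemma on linear systems, which goes back to [10,11].

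**Lemma 7.** *Suppose the scalars $\zeta_1,\dots,\zeta_n$ satisfy*
$$\dot\zeta_i=\sum_jb_{ij}(t)(\zeta_j-\zeta_i)\quad\text{on }[0,L],$$
*where the $b_{ij}\ge0$ are piecewise continuous and $\sum_jb_{ij}\le\beta$. Let $m=\min_i\zeta_i(0)$ and $M=\max_i\zeta_i(0)$.*

*(i) For all $i$ and $t$, $m\le\zeta_i(t)\le M$.*

*(ii) Suppose also that $L=(n-1)T$ and $0<\delta\le1$. For $k=1,\dots,n-1$, let $\mathcal H_k$ be the graph of the pairs $(i,j)$ with $\int_{(k-1)T}^{kT}b_{ij}\,dt\ge\delta$. If each $\mathcal H_k$ has a center, then for all $i,l$,*
$$\zeta_l(L)-\zeta_i(L)\le(1-\eta)(M-m),\qquad\eta=\delta^{n-1}\exp(-\beta L).$$

*Proof.* Both $w_i^+=\exp(\beta t)(\zeta_i-m)$ and $w_i^-=\exp(\beta t)(M-\zeta_i)$ solve
$$\dot w_i=\Big(\beta-\sum_jb_{ij}\Big)w_i+\sum_jb_{ij}w_j.$$
The coefficients and initial values are nonnegative. Hence so are the Picard iterates and their limit, which proves (i). The equation now shows that each $w_i^\pm$ is nondecreasing. Integrating it gives
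$$w_i^\pm(kT)\ge\delta\,w_j^\pm((k-1)T)\quad\text{if $j=i$ or $(i,j)$ is an edge of }\mathcal H_k.\tag{6}$$

Put $P_{n-1}=\{i\}$ and $Q_{n-1}=\{l\}$. For $k=n-1,\dots,1$, form $P_{k-1}$ by adding to $P_k$ the $\mathcal H_k$-neighbors of its members, and form $Q_{k-1}$ from $Q_k$ in the same way.

Suppose $P_0$ and $Q_0$ are disjoint. Then $P_k$ and $Q_k$ are disjoint for each $k$, so one of them misses a center of $\mathcal H_k$. A path to that center must leave this set, so the set grows. After $n-1$ steps we get $|P_0|+|Q_0|\ge n+1$, a contradiction.

Choose $j\in P_0\cap Q_0$. Repeated use of (6) gives
$$w_i^+(L)+w_l^-(L)\ge\delta^{n-1}\big(w_j^+(0)+w_j^-(0)\big)=\delta^{n-1}(M-m).$$
The left-hand side equals $\exp(\beta L)\big(M-m-\zeta_l(L)+\zeta_i(L)\big)$, which proves (ii). $\blacksquare$

*Proof of Proposition 6.* On the open set where all $\|x_i\|<r/2$, the closed loop is smooth in $x$ and piecewise constant in $t$. Each initial state thus has a unique maximal solution in this set. Along the solution, put $b_{ij}(t)=a_{ij}h_{ij}(z_i(t),z_j(t))$ for $j\in\mathcal N_i(t)$, and $b_{ij}(t)=0$ otherwise. By Theorem 4, for every unit vector $v$ the scalars $\zeta_i=v^Tz_i$ solve the linear system of Lemma 7. Its coefficients are bounded on compact subintervals of the interval of existence.

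*Invariance.* If $x(t_0)\in\mathcal D_q$, Lemma 7(i) gives $v^Tz_i(t)\le\tan(q/2)$ for every unit vector $v$. The solution therefore stays in the compact set $\mathcal D_q$, and so it exists for all $t\ge t_0$. The same lemma shows that the diameter
$$\Delta(t)=\max_{i,l}\|z_l(t)-z_i(t)\|=\max_{\|v\|=1}\max_{i,l}\,v^T(z_l(t)-z_i(t))$$
is nonincreasing.

*(a) implies (b).* By Remark 5 there are constants with $0<\alpha\le a_{ij}h_{ij}\le\beta/n$ on $\mathcal D_q$. Put
$$T=T^\sigma+2\tau_D,\qquad L=(n-1)T,\qquad\delta=\min\{1,\alpha\tau_D\}.$$
By the dwell time, an edge that occurs during $[t+\tau_D,t+\tau_D+T^\sigma)$ is present for a time at least $\tau_D$ within $[t,t+T]$. Its coefficient has integral at least $\delta$ over that interval. Lemma 7(ii) therefore applies on each interval $[t,t+L]$ with $t\ge t_0$, and gives $\Delta(t+L)\le(1-\eta)\Delta(t)$. Hence
$$\Delta(t)\le(1-\eta)^{\lfloor(t-t_0)/L\rfloor}\Delta(t_0),\tag{7}$$
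where $\eta\in(0,1)$ does not depend on $t_0$ or $x(t_0)$.

The variables $x_i$, $z_i$ and $R_i$ are related by diffeomorphisms on $B_\pi(I)$. On the closed ball of radius $q$, the three corresponding distances thus agree up to constant factors. In each of them, the distance from a configuration to the consensus set is between $1/2$ and $\sqrt n$ times the diameter of the configuration. So (7) gives (b), and neither (b) nor (c) depends on which of these distances is used.

*(b) implies (c).* This is immediate from Definition 3.

*(c) implies (a).* We use the standard argument with two isolated groups, as in [11, Theorem 9]. If (a) fails, then for every $\tau>0$ there is a $t_0$ such that the union graph over $[t_0,t_0+\tau)$ has no center.

In this graph, choose a node $i$ whose set $P$ of reachable nodes, including $i$, is as small as possible. By minimality, every node of $P$ reaches $i$. The set $Q$ of nodes that do not reach $i$ is nonempty and disjoint from $P$. No edge leaves $P$, and no edge leaves $Q$.

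At time $t_0$, place the agents of $P$ at $0$ and all other agents at a common vector of norm $q$. On $[t_0,t_0+\tau)$, each of $P$ and $Q$ is a closed subsystem at equilibrium. Hence $e(t_0+\tau)\ge q/2$. Since $\tau$ is arbitrary, (c) fails. $\blacksquare$

**Remark 8.** Proposition 20 of [1] asserts exponential stability when, at all times, every two agents are joined by an edge in at least one direction. Such a graph admits no sets $P$ and $Q$ as above, so it has a center. That result is therefore a special case of Proposition 6.

## Conclusions

In the Rodrigues Parameters, the angular velocity of agent $i$ and all its relative rotations share the factor $I-\widehat z_i$. Cancelling this factor proves the main theorem of [1] for the same representations and the same region, with explicit positive weights. On closed balls of radius less than $r/2$, and under a dwell time for each agent, one linear estimate then shows that consensus is exponentially stable exactly when the graph is uniformly quasi-strongly connected.
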